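# Secrecy Delay in Multi-Relay Erasure Networks with Delayed Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source sends a finite message through $K$ relays, with zero error and with perfect secrecy from each of $L$ coalitions of relays. The first hop erases $N$-bit blocks in an arbitrary pattern, which the source learns $\tau$ blocks late. For two relays, Basciftci and Koksal found the optimal delay when $\tau=0$ and bounded it when $\tau=1$. For $L\le 2^N$, we determine the optimal delay on every state sequence and for every $\tau$, among codes that are secret on all state sequences. In particular, their upper bound is exact. For $\tau\le1$, one code attains the optimum on all sequences. For $\tau\ge2$, this can be impossible. For arbitrary $L$, $N$ and $\tau$, we give one code that finishes within $\tau$ received blocks after the cut-set bound exceeds the message size by a margin of $O((\tau+\log L)/N)$ blocks. For fixed $N$ and non-colluding relays, this order is optimal as $\tau+\log L$ grows, even among nonlinear codes.

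## I. Introduction

When a confidential message has a fixed size, the natural figure of merit is the time needed to deliver it. Basciftci and Koksal [1] studied this time in a network with two untrusted relays and block erasures that obey no statistical law. Their main theorem gives the optimal delay when the source has channel state information (CSI) either in advance or at the start of each block. When the CSI is one block late, they show that it suffices to wait for one more block to reach the destination, and they leave a gap between their bounds.

We allow any number of relays, any family of $L$ colluding sets, and any CSI delay $\tau$. Two difficulties appear. First, keeping one key queue per relay is no longer enough, because the same erased block must supply key material against several coalitions. Second, when $\tau\ge2$, the source must encode without knowing which of its recent blocks were received. Our results are the following.

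- For $L\le2^N$, Theorem 1 gives the optimal delay for every $\tau$ and every state sequence, among codes that are secret on all sequences. Two relays satisfy this condition for every $N$. The theorem therefore contains Theorem 1 of [1] and closes the gap in Theorem 2 of [1].
- With no condition on $L$, $N$ or $\tau$, Theorem 2 gives a single code with a delay guarantee on all sequences. For $L\le2^N$ and $\tau\le1$, this code is optimal on every sequence. Proposition 1 shows that such a code need not exist when $\tau\ge2$.
- Theorem 3 gives converses for $K$ non-colluding relays and arbitrary codes. For $\tau=1$, the formula of Theorem 1 holds for all messages and sequences if and only if $K\le2^N$. As $(\log_2K)/N\to\infty$, even a source that knows all states in advance can need a margin of $(1-o(1))(\log_2K)/N$ blocks over the cut-set bound.

*Related Work:* The closest work is [1]. With states known in advance and a large field, our problem is a form of the wiretap channel of type II [2] and of secure network coding [3], so that case of Theorem 1 is essentially known. Feldman et al. [4] showed that a linear secure network code can use a smaller field by giving up rate. Our margin is a causal version of this trade-off.

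Alternating between key generation and encryption, and recycling unheard keys, are ideas from [1] and from Czap et al. [5], who study rates under i.i.d. erasures. Feedback-based coding that serves all receivers over a field whose size is at least their number appears, without secrecy, in [6]. Section IV uses universally decodable matrices [7], [8] and their higher-genus version [9]. The converses adapt the bounds of Rao [11] and Plotkin [12] and the sampling argument of Schapire et al. [13].

## II. System Model and Problem Formulation

Let $q=2^N$ and identify an $N$-bit block with an element of $\mathbb F=\mathbb F_q$. Entropies are to base $q$.

In block $t\ge1$, the source sends $X(t)\in\mathbb F$. The state $s(t)\subseteq[K]$ is the set of relays that receive it. The block is *on* if $s(t)\ne\emptyset$ and *off* otherwise. The second hop is noiseless, so the destination receives exactly the on blocks. We write $Y^t$ for its observations up to block $t$.

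We are given a family $\mathcal A$ of $L\ge2$ nonempty subsets of $[K]$, called coalitions. Coalition $A$ *hears* block $t$ if $A\cap s(t)\neq\emptyset$. Its observations up to block $t$ are $Z_A^t$. The destination and the coalitions know the states. The network of [1] has $K=2$ and $\mathcal A=\{\{1\},\{2\}\}$.

The message $W$ is uniform on a set of size $2^{NR_s}\ge2$. We put $k=\lceil R_s\rceil$ and regard $W=(W_1,\dots,W_k)$ as an element of $\mathbb F^k$.

**Definition 1.** A *$\tau$-delayed code*, $\tau\ge0$, computes $X(t)$ from $W$, private randomness independent of $W$, and $s(1),\dots,s(t-\tau)$. A *genie-aided code* may use the whole sequence $s$. A code is *secure* if $Z_A^t$ is independent of $W$ for all $s$, $t$ and $A\in\mathcal A$. Its delay $D(s)$ is the least $t$ for which $W$ is almost surely a function of $Y^t$ under $s$, and is $\infty$ if there is none. The optimal delays $D^*_\tau(s)$ and $D^*_{\rm Genie}(s)$ are the minima of $D(s)$ over secure codes of the two kinds.

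Secrecy is required on every sequence, and our converses use this. If it were required only on $s$, then $s$ could be built into the encoder and all CSI set-ups would coincide. For $\tau\le1$, requiring secrecy only up to block $D(s)$, as in [1], gives the same optimal delays, because the source can send zeros afterwards.

For a fixed $s$, we use the following notation.

- $\omega(t)$ is the number of on blocks up to block $t$.
- $m_A(t)$ is the number of those blocks that $A$ does not hear.
- $\mu(t)=\min_{A\in\mathcal A}m_A(t)$ is the cut-set bound.
- $d_i=\min\{t:\mu(t)\ge i\}$.
- $\nu_j(t)$ is the $j$-th on block after block $t$, and $\nu_0(t)=t$.

Counts are zero for $t\le0$, and times that do not exist are $\infty$. Note that $\mu$ grows only in on blocks, and by at most one in each.

## III. The Optimal Delay of Genie-Aided and Delayed CSI Set-ups

We first determine the optimal delay when the number of coalitions is at most $q$.

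**Theorem 1.** *Let $L\le2^N$. For every $\tau\ge0$ and every state sequence $s$,*

$$D^*_\tau(s)=\max_{1\le i\le k}\ \nu_{k-i+1}(d_i+\tau-1).\tag{1}$$

*In particular,*

$$D^*_{\rm Genie}(s)=D^*_0(s)=d_k,\qquad D^*_1(s)=\nu_1(d_k),\tag{2}$$

*and $D_\tau^*(s)=d_k+\tau$ if $s$ has no off blocks. All these expressions remain lower bounds when $L>2^N$.*

Formula (1) describes a queue: the $i$-th message symbol becomes available in block $d_i+\tau$, and each on block serves one symbol. For two relays, $d_k$ is the delay in Theorem 1 of [1], and $\nu_1(d_k)$ is the upper bound $D'$ in Theorem 2 of [1].

Algorithm 1 is the encoder. We state it for general $L$ and with an integer parameter $\kappa\ge k$, because Section IV uses it again. Put

$$c=\lceil\log_qL\rceil-1\ge0 .$$

Let $R=(R_1,R_2,\dots)$ be independent uniform symbols, independent of $W$, and let $e_t$ be the $t$-th unit vector. Each block $t$ is a *key block* or a *data block*, and has a mask vector $v_t$. A data block is *delivered* if it is on. Let $b(t)$ count the delivered data blocks up to block $t$.

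At block $t$, put $\sigma=t-\max\{\tau,1\}$. The data blocks $u$ with $\sigma<u<t$ are *pending*, and $p(t)$ is their number. Define

$$\mathcal K(\sigma)=\operatorname{span}\{e_u: u\le\sigma\text{ is an on key block}\},$$

$$\mathcal V_A(t)=\operatorname{span}\big(\{v_u:u\le\sigma\text{ is heard by }A\}\cup\{v_u:u\text{ is pending}\}\big).$$

If $\tau\ge1$, all coalitions are called *exposed* at block $t$. If $\tau=0$, the exposed coalitions are those that hear block $t$. Block $t$ is *permitted* if

$$b(\sigma)+p(t)<\min\{\kappa,\ \mu(t-\tau)-c\}.\tag{3}$$

> **Algorithm 1: Encoding in block $t$**
>
> 1. If block $t$ is permitted, the source may make it a data block. It then takes a linear functional $\varphi_t$ on $\mathbb F^k$ and a vector $v_t\in\mathcal K(\sigma)$ lying outside $\mathcal V_A(t)$ for every exposed $A$. It sends $X(t)=\varphi_t(W)+\langle v_t,R\rangle$.
> 2. Every other block is a key block, with $v_t=e_t$ and $X(t)=R_t$.
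>
> All choices follow a fixed deterministic rule based on $s(1),\dots,s(t-\tau)$.

**Lemma 1.** *The vector in Step 1 always exists. For every $s$ and $A$, the mask vectors of the blocks heard by $A$ are linearly independent, and the code is secure. The destination learns $\varphi_t(W)$ from each delivered data block $t$.*

*Proof.* We have $\mathcal V_A(t)\subseteq\mathcal K(\sigma)$, and $\mathcal K(\sigma)$ has dimension $\rho=\omega(\sigma)-b(\sigma)$. The space $\mathcal V_A(t)$ has at most $\omega(\sigma)-m_A(\sigma)+p(t)$ generators. Hence

$$\operatorname{codim}\mathcal V_A(t)\ge m_A(\sigma)-b(\sigma)-p(t).\tag{4}$$

An exposed coalition has $m_A(\sigma)\ge\mu(t-\tau)$. For $\tau=0$, this holds because $m_A(t-1)=m_A(t)$. By (3), its codimension is therefore at least $c+1$. The union of at most $L\le q^{c+1}$ such subspaces has at most $1+q^{c+1}(q^{\rho-c-1}-1)<q^\rho$ elements. So $v_t$ exists.

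Suppose that $A$ hears block $t$. We show that $v_t$ is outside the span of the vectors of the earlier blocks heard by $A$. For a key block this is clear, since earlier vectors vanish in coordinate $t$. For a data block, the earlier vectors lie in

$$\mathcal V_A(t)\oplus\operatorname{span}\{e_u:\sigma<u<t\}.\tag{5}$$

This space meets $\mathcal K(\sigma)$ exactly in $\mathcal V_A(t)$, so it does not contain $v_t$.

Given any value of $W$, the symbols heard by $A$ are therefore independent and uniform, which proves secrecy. Finally, the mask of a data block involves only symbols $R_u$ that the destination has received. ∎

The converse rests on the following bound.

**Lemma 2.** *Every secure $\tau$-delayed code satisfies $I(W;Y^t)\le\mu(t-\tau)$ for all $s$ and $t$. Secure genie-aided codes satisfy this with $\tau=0$.*

*Proof.* Let $s'$ agree with $s$ up to block $t-\tau$ and equal $[K]$ afterwards. In the genie-aided case, take $s'=s$. The inputs up to block $t$ are the same under $s$ and $s'$. Under $s$, $Y^t$ is a function of the view of $A$ under $s'$ and of $m_A(t-\tau)$ further symbols. That view is independent of $W$, so $I(W;Y^t)\le m_A(t-\tau)$ for every $A$. ∎

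*Proof of Theorem 1.* We begin with achievability. Here $c=0$. Fix a target sequence $s^\circ$ and run Algorithm 1 with $\kappa=k$. Make a permitted block a data block exactly when it is on in $s^\circ$, and let the $i$-th data block carry $W_i$. Any data blocks beyond the $k$-th carry the zero functional. By Lemma 1, this code is secure on all sequences.

On $s^\circ$ every data block is delivered, so the left side of (3) is the number of earlier data blocks. The $i$-th data block is thus

$$t_i=\nu_1\big(\max\{t_{i-1},\,d_i+\tau-1\}\big),\qquad t_0=0.$$

Since $\nu_1$ is nondecreasing, this recursion shows that $t_k$ equals the right side of (1).

For the converse, fix $i\le k$. If $d_i=\infty$, Lemma 2 gives $I(W;Y^t)\le i-1<R_s$ for all $t$, so the delay is infinite. Otherwise, it gives $I(W;Y^{d_i+\tau-1})\le i-1$. Each later on block adds at most one to this information, and off blocks add nothing. Decoding requires $R_s>k-1$, so at least $k-i+1$ further on blocks are needed. This argument holds for every $L$. With $\tau=0$, it also covers genie-aided codes.

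Finally, $d_1<\dots<d_k$ are on blocks when finite, so $\nu_{k-i}(d_i)\le d_k$. Hence the maximum in (1) is attained at $i=k$ if $\tau\le1$ or if there are no off blocks. This gives the remaining formulas. ∎

## IV. On the Delay of a Single Code for All State Sequences

The code above is secure on all sequences, but its schedule is tuned to the off blocks of one. We now remove both this tuning and the condition $L\le q$.

Let $g$ be the least genus of a smooth, projective, geometrically irreducible curve over $\mathbb F$ with at least $\tau$ rational points. The projective line gives $g=0$ for $\tau\le q+1$. Elkies et al. [10] prove that there is an absolute constant $c_0>0$ such that, for every $q$ and every $h\ge0$, some curve of genus $h$ over $\mathbb F_q$ has at least $c_0h\log q$ rational points. Hence $g=O(\tau/N)$.

**Theorem 2.** *For all $N$, $\mathcal A$, $R_s$ and $\tau\ge0$, there is a secure $\tau$-delayed code such that, for every $s$,*

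$$D(s)\le\nu_\tau(d_{k+\Delta}),\qquad \Delta=\lceil\log_qL\rceil-1+g.\tag{6}$$

*If $L\le2^N$ and $\tau\le2^N+1$, then $\Delta=0$. In that case, the code attains $D_\tau^*(s)$ on every sequence without off blocks, and on every sequence if $\tau\le1$.*

We call $\Delta$ the *margin*. It depends neither on the message size nor on the states.

For $\tau\ge1$, we divide the blocks into $\tau$ *lanes* according to $t\bmod\tau$. The source always knows the fate of all earlier blocks in the current lane. We need functionals that allow decoding however the deliveries are spread over the lanes.

Call a set of labels $(a,i)\in[\tau]\times\{0,1,\dots\}$ *initial* if, whenever it contains $(a,i)$, it contains $(a,i')$ for all $i'<i$. The next lemma is the construction of [8], [9]. We include its short proof.

**Lemma 3.** *There are linear functionals $\varphi_{a,i}$ on $\mathbb F^k$ such that those with labels in any initial set of size at least $k+g$ span the dual space.*

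*Proof.* Take rational points $P_1,\dots,P_\tau$ on a curve of genus $g$, with local parameters $z_a$. Let $G=(k+g-1)P_1$. By the Riemann–Roch theorem, $\dim\mathcal L(G)\ge k$, so we may embed $\mathbb F^k$ in $\mathcal L(G)$. Define $\varphi_{a,i}(f)$ as the coefficient of $z_a^i$ in the expansion of $z_a^{\operatorname{ord}_{P_a}G}f$ at $P_a$.

Suppose that the first $n_a$ coefficients vanish at each $P_a$, where $\sum_an_a\ge k+g$. Then $f\in\mathcal L(G-\sum_an_aP_a)$. This divisor has negative degree, so $f=0$. ∎

Put $\kappa=k+g$ and $d=d_{\kappa+c}=d_{k+\Delta}$. A data block in lane $a$ receives the label $(a,i)$, where $i$ is the number of earlier delivered data blocks in that lane. At any time, the labels of the delivered data blocks are distinct and form an initial set.

> **Algorithm 2: Encoding for all state sequences, $\tau\ge1$**
>
> 1. While $\mu(t-\tau)<\kappa+c$, that is, while $t<d+\tau$, run Algorithm 1. Make every permitted block a data block, carrying the functional of its label.
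> 2. At the start of block $d+\tau$, let $J_0$ be the set of labels delivered by block $d$. Let $J_1$ be the set of labels of the pending blocks, and let $C_j$, $j\in J_1$, be the symbols sent in them. Extend $J_0\cup J_1$ to an initial set $J$ of size $\kappa$.
> 3. For each added label $j$ in turn, choose $v'_j\in\mathcal K(d)$ outside $\mathcal V_A(d+\tau)+\operatorname{span}\{\text{earlier vectors }v'\}$ for every $A$. Put $C_j=\varphi_j(W)+\langle v'_j,R\rangle$.
> 4. Make every block $t\ge d+\tau$ a data block. Write the functional of its label as $\sum_{j\in J}\beta_j\varphi_j$, and send $X(t)=\sum_{j\in J\setminus J_0}\beta_jC_j$.

*Proof of Theorem 2.* For $\tau=0$, run Algorithm 1 with $\kappa=k$, use every permitted block, and send $W_i$ in the $i$-th data block. By induction, $b(t)=\min\{k,(\mu(t)-c)^+\}$: a block is permitted exactly when this quantity grows, and such a block is on. Hence $D(s)\le d_{k+c}$.

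Now let $\tau\ge1$. If $d=\infty$, only Step 1 runs, and Lemma 1 gives secrecy. Assume from now on that $d<\infty$.

*The algorithm is well defined.* The blocks pending at $d+\tau$ lie in different lanes, and each has the first label of its lane that is not in $J_0$. Thus $J_0\cup J_1$ is an initial set of size $b(d)+p(d+\tau)$. If it is nonempty, let $t$ be the last data block of Step 1. Then (3) gives

$$b(d)+p(d+\tau)\le b(t-\tau)+p(t)+1\le\kappa,$$

so $J$ exists. By (4), each subspace to be avoided in Step 3 has codimension at least $\mu(d)-(\kappa-1)=c+1$. The count in Lemma 1 then shows that $v'_j$ exists. The coefficients $\beta_j$ exist by Lemma 3.

*Secrecy.* Everything that $A$ ever hears is a function of three groups of symbols:

- those it hears up to block $d$;
- all those sent in blocks $d+1,\dots,d+\tau-1$;
- those created in Step 3.

The mask vectors of the first two groups are linearly independent. This follows from Lemma 1, applied to the sequence that agrees with $s$ up to block $d$ and equals $[K]$ afterwards. Appending the vectors $v'_j$ preserves independence, by their choice and the argument at (5). So the three groups are jointly uniform given $W$.

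*Decoding.* The destination can remove the mask of any block of Step 4, and it knows $\varphi_j(W)$ for $j\in J_0$. Each delivered data block therefore reveals the functional of its label. By Lemma 3, the destination decodes once $b(t)\ge\kappa$.

*Delay.* Suppose that $T=\nu_\tau(d)$ is finite. Block 1 is a key block, so there is a last key block $u$, and $u<d+\tau\le T$. Block $u$ was not permitted, and $\mu(u-\tau)-c<\kappa$. Hence

$$b(u-\tau)+p(u)\ge\mu(u-\tau)-c.$$

At most $\tau-\omega(u)+\omega(u-\tau)$ of the blocks pending at $u$ are off. All blocks after $u$ are data blocks. Therefore

$$
\begin{aligned}
b(T)&\ge\mu(u-\tau)-c-\big[\tau-\omega(u)+\omega(u-\tau)\big]+\omega(T)-\omega(u)\\
&\overset{(a)}{=}\mu(u-\tau)+\omega(d)-\omega(u-\tau)-c\\
&\overset{(b)}{\ge}\mu(d)-c=\kappa .
\end{aligned}
$$

Here (a) uses $\omega(T)=\omega(d)+\tau$, and (b) holds because $u-\tau<d$ and $\mu$ grows by at most one per on block. This proves (6). The optimality claims follow from Theorem 1. ∎

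The restriction to $\tau\le1$ in the last claim of Theorem 2 is necessary.

**Proposition 1.** *In the two-relay network with $R_s=2$, any $N$ and any $\tau\ge2$, no secure $\tau$-delayed code attains $D^*_\tau(s)$ on every $s$.*

*Proof.* Let $t=\tau+3$. We use three sequences that begin with the states $\{1\},\{1\},\{2\}$. Their other on blocks are as follows.

- Sequence I has $s(t)=\{2\}$ and $s(t+\tau)=\{1,2\}$.
- Sequence II has $s(t+1)=\{2\}$ and $s(t+\tau+1)=\{1,2\}$.
- Sequence III has $s(t+1)=\{2\}$, and state $\{1,2\}$ in block $t$ and in all blocks after $t+1$.

By (1), all three have finite optimal delay. Suppose that one secure code has finite delay on all three. Since $\tau\ge2$, its inputs up to block $t+1$ are the same on each.

Let $V=(X(1),X(2),X(3))$, which is independent of $W$ by Lemma 2. Decoding on sequence I requires $I(W;X(t),X(t+\tau)\mid V)=2$. This forces $H(X(t)\mid V)=1$ and $H(X(t)\mid W,V)=0$. In the same way, sequence II forces $H(X(t+1)\mid W,V)=0$. Lemma 2 on sequence III now gives

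$$H(X(t),X(t+1)\mid V)=I(W;X(t),X(t+1)\mid V)\le\mu(4)=1.$$

Thus $X(t+1)$ is a function of $(V,X(t))$. On sequence III, the destination's view is then always a function of $X(3)$ and the view of relay 1. It carries at most one symbol of information about $W$, which is a contradiction. ∎

## V. On the Optimal Margin

In this section the coalitions are the $K\ge2$ individual relays, and $\lambda=\log_qK$. Let $\Delta^*$ be the least integer $\Delta\ge0$ such that, for every integer $R_s=k\ge1$, some secure $\tau$-delayed code satisfies $D(s)\le\nu_\tau(d_{k+\Delta})$ for all $s$. Theorem 2 gives $\Delta^*\le\lceil\lambda\rceil-1+g$. The following converses apply to all codes, linear or not.

**Theorem 3.**

1. *If $\tau=1$, then $K\le q+q^2+\dots+q^{\Delta^*+1}$. Moreover, for every $K>q$, there are $R_s$ and $s$ with $D_1^*(s)>\nu_1(d_k)$.*
2. *For every $\tau$, we have $\Delta^*+1\ge\tau/(q+1)$.*
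3. *There is an absolute constant $C$ with the following property. If $\lambda\ge C^2$, there are an integer $R_s=k\ge1$ and a sequence $s$ without off blocks on which $\mu$ reaches $k+\lambda-C\sqrt\lambda$, and yet $D^*_{\rm Genie}(s)=\infty$. Hence $\Delta^*\ge\lambda-C\sqrt\lambda$ for all $K$, $N$ and $\tau$.*

Together with Theorem 2, this has four consequences.

- For $\tau=1$, $\Delta^*$ is $\lceil\lambda\rceil-2$ or $\lceil\lambda\rceil-1$, and it is zero exactly when $K\le2^N$.
- For $K\le2^N$, $\Delta^*$ is zero exactly when $\tau\le2^N+1$.
- For $\tau\le2^N+1$, $\Delta^*=(1-o(1))\lambda$ as $\lambda\to\infty$.
- For fixed $N$, $1+\Delta^*=\Theta(\tau+\log K)$.

*Proof of Part 1.* Let $s(t)=\{t\}$ for $t\le K$, and $s(t)=[K]$ afterwards. Put $n=K+1$. Then $d_{K-1}=K$ and $\nu_1(d_{K-1})=n$. We show that a secure 1-delayed code with $R_s=k$ and $D(s)\le n$ satisfies

$$q^k\le\frac{q^n}{1+n(q-1)}.\tag{7}$$

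For $i<t\le n$, changing $s(t)$ to $[K]$ leaves the inputs up to block $t$ unchanged, and lets relay $i$ hear both $X(i)$ and $X(t)$. So the law of $(X(i),X(t))$ given $W=w$ does not depend on $w$.

For $x\in\mathbb F^n$, let $\psi(x)\in\mathbb R^{nq}$ have entries $\mathbf 1\{x_i=\alpha\}$, where $i\in[n]$ and $\alpha\in\mathbb F$. Write $X=(X(1),\dots,X(n))$. The matrix $\mathbb E[\psi(X)\psi(X)^{\mathsf T}\mid W=w]$ does not depend on $w$. Let $\mathcal H$ be its column space and $h=\dim\mathcal H$.

If $S_w$ is the support of $X$ given $W=w$, then $\psi(S_w)$ spans $\mathcal H$. Thus $|S_w|\ge h$. Decodability makes the sets $S_w$ disjoint, so their union $S$ has at least $q^kh$ elements.

Let $\mathcal B$ be the set of the $1+n(q-1)$ words of Hamming weight at most one. The vectors $\psi(x)$, $x\in\mathcal B$, are linearly independent. Indeed, $\psi(0)\ne0$, and each of the others has a nonzero entry at which all the rest vanish. Translating the words only permutes the entries of $\psi$, so every translate of $\mathcal B$ has the same property.

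Since $\psi(S)\subseteq\mathcal H$, each translate of $\mathcal B$ contains at most $h$ points of $S$. Averaging over the $q^n$ translates gives $|S||\mathcal B|\le hq^n$, which proves (7).

With $k=K-1-\Delta\ge1$, inequality (7) reads $K\le q+\dots+q^{\Delta+1}$. For $\Delta\ge K-1$, this last inequality is trivial. Taking $\Delta=\Delta^*$ and $\Delta=0$ gives the two claims. ∎

*Proof of Part 2.* Write $\Delta=\Delta^*$. We may assume that $k:=\tau-\Delta\ge2$, since otherwise the bound is trivial. Take a code with margin $\Delta$ for this $k$.

Start with $\tau$ blocks in state $\{1\}$, then $\tau$ blocks in state $\{2,\dots,K\}$, and then $k-2$ blocks in state $[K]$. Let $t_1=2\tau+k-2$. We have $\mu(\tau)=0$ and $d_{k+\Delta}=2\tau$. By Lemma 2, $I(W;Y^{2\tau})=0$, so $H(W\mid Y^{t_1})\ge2$. Some value $y$ of $Y^{t_1}$ is therefore compatible with at least $q^2$ messages.

The next $\tau$ inputs do not depend on the states after $t_1$. For each of $q^2$ such messages, choose a word in $\mathbb F^\tau$ that these inputs take with positive probability, given that message and $y$.

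No two of these words agree in $\Delta+2$ positions. If two did, we could switch on exactly those $\Delta+2$ blocks. The last of them would be $\nu_\tau(2\tau)$, and the two messages would still be confusable at that time.

In each position, at least $q\binom q2$ of the $\binom{q^2}2$ pairs of words agree. This is a fraction $1/(q+1)$ of the pairs. Averaging over pairs gives $\tau/(q+1)\le\Delta+1$. ∎

Part 3 needs a small family of tests that distinguishes many pairs of distributions. The next lemma supplies one. Its proof follows the sampling method of [13], and its role resembles that of random Fourier measurements in sparse recovery [14].

**Lemma 4.** *Let $\Omega$ be a finite set, let $\xi$ be a random vector in $\{\pm1\}^\Omega$, and let $\ell\ge2$. There are $\xi_1,\dots,\xi_\ell$ in the support of $\xi$ with the following property. If $P$ and $P'$ are distributions on $\Omega$ and $\langle P-P',\xi_j\rangle=0$ for all $j$, then*

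$$\mathbb E\langle P-P',\xi\rangle^2\le C_1\frac{\ln(2|\Omega|)\ln^2\ell}{\ell},$$

*where $C_1$ is an absolute constant.*

*Proof.* Let $\gamma$ range over $2^{-i}$, $0\le i\le\lceil\log_2\ell\rceil$. Put

$$m_\gamma=\lceil8\gamma^{-2}\ln(8\ell)\rceil,\qquad\varepsilon_\gamma=2m_\gamma\ln(2|\Omega|)/\ell.$$

Let $\mathcal F_\gamma$ be the set of functions of $\xi$ that are averages of $m_\gamma$ terms of the form $\pm\xi(x)$, $x\in\Omega$. It has at most $(2|\Omega|)^{m_\gamma}$ members.

Draw $\xi_1,\dots,\xi_\ell$ as independent copies of $\xi$. If $\tilde f\in\mathcal F_\gamma$ has $\Pr\{|\tilde f(\xi)|\ge\gamma/2\}>\varepsilon_\gamma$, then the probability that $|\tilde f(\xi_j)|<\gamma/2$ for all $j$ is at most $\exp(-\ell\varepsilon_\gamma)$. The union bound over $\gamma$ and $\tilde f$ gives $\sum_\gamma(2|\Omega|)^{-m_\gamma}$. This is less than one, because the $m_\gamma$ are distinct positive integers. We can therefore fix a sample such that, for all $\gamma$ and all $\tilde f\in\mathcal F_\gamma$,

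$$\max_j|\tilde f(\xi_j)|<\gamma/2\ \Longrightarrow\ \Pr\{|\tilde f(\xi)|\ge\gamma/2\}\le\varepsilon_\gamma.\tag{8}$$

Let $f(\xi)=\frac12\langle P-P',\xi\rangle$, and suppose that $f$ vanishes on the sample. Consider a random term that, with equal probability, is $\xi(x)$ with $x\sim P$ or $-\xi(x)$ with $x\sim P'$. Its mean is $f(\xi)$. Let $\tilde f$ be the average of $m_\gamma$ independent such terms. For each fixed $\xi$, Hoeffding's inequality gives

$$\Pr\{|\tilde f(\xi)-f(\xi)|\ge\gamma/2\}\le2\exp(-m_\gamma\gamma^2/8)\le\frac1{4\ell}.$$

By the union bound and Markov's inequality, some realization of $\tilde f$ satisfies both $\max_j|\tilde f(\xi_j)|<\gamma/2$ and $\Pr_\xi\{|\tilde f-f|\ge\gamma/2\}\le1/\ell$. With (8), this yields $\Pr\{|f|\ge\gamma\}\le\varepsilon_\gamma+1/\ell$. Since $|f|\le1$,

$$\mathbb Ef^2\le\ell^{-2}+\sum_\gamma4\gamma^2(\varepsilon_\gamma+1/\ell).$$

The sum has $O(\ln\ell)$ terms, each of size $O(\ln(2|\Omega|)\ln\ell/\ell)$. ∎

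*Proof of Part 3.* We take $C\ge2$, so that $\lambda\ge4$. Put

$$r=2\lceil\sqrt\lambda\rceil,\qquad n=\lceil rK^{2/r}\rceil,\qquad B=nN.$$

Identify $\Omega=\mathbb F^n$ with $\{\pm1\}^B$, bit by bit. Let $\xi(x)$ be the product of $r$ bits of $x$ whose positions are drawn independently and uniformly. Take $\xi_1,\dots,\xi_{K-1}$ from Lemma 4. Each $\xi_j$ depends only on the symbols in a set $E_j\subseteq[n]$ with $|E_j|\le r$.

We first prove a packing bound. Suppose that $P_1,\dots,P_M$ are distributions on $\Omega$ with disjoint supports, and that for each $j$ they have the same marginal on $E_j$. We claim that

$$\log_qM\le\theta:=n-\lambda+C_2\sqrt\lambda\tag{9}$$

for an absolute constant $C_2>0$.

Consider the matrix

$$Q(x,y)=\mathbb E\,\xi(x)\xi(y)=\Big(\frac1B\sum_{i=1}^Bx_iy_i\Big)^r.$$

It is symmetric with unit diagonal, and its entries are nonnegative because $r$ is even. Each row sum is $q^n$ times the probability that every position is drawn an even number of times. A union bound over pairings of the $r$ draws bounds this probability by $(r-1)!!\,B^{-r/2}\le(r/B)^{r/2}\le1/K$. Hence $Q$ has spectral norm at most $q^n/K$.

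Let $a=2q^n/M$, and let $\mathcal G$ be the set of $w$ for which the support of $P_w$ has at most $a$ points. Then $|\mathcal G|\ge M/2$. The vectors $u_w=P_w/\|P_w\|_2$ are orthonormal, so

$$\frac1{|\mathcal G|^2}\sum_{w,w'\in\mathcal G}u_w^{\mathsf T}Qu_{w'}\le\frac{q^n}{K|\mathcal G|}\le\frac aK.$$

If $a\le K/2$, some pair in $\mathcal G$ has $u_w^{\mathsf T}Qu_{w'}\le1/2$. For that pair,

$$
\begin{aligned}
\mathbb E\langle P_w-P_{w'},\xi\rangle^2
&\ge\|P_w\|_2^2+\|P_{w'}\|_2^2-\|P_w\|_2\|P_{w'}\|_2\\
&\ge\|P_w\|_2\|P_{w'}\|_2\ \ge\ 1/a.
\end{aligned}
$$

Equal marginals give $\langle P_w-P_{w'},\xi_j\rangle=0$ for all $j$. So Lemma 4 yields $1/a=O(B\ln^2K/K)$. This bound holds trivially if $a>K/2$. Thus $M=O(q^nB\ln^2K/K)$.

Now $B\le2rNK^{2/r}$ and $\ln K\le\lambda N$. Also, $\log_qK^{2/r}\le\sqrt\lambda$, $\log_qN\le1$, and $\log_q(r\lambda^2)=O(\sqrt\lambda)$. This proves (9).

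We now build the state sequence. Blocks $1,\dots,n$ have state $[K-1]$. For $i\in[n]$, block $n+i$ has state $\{K\}\cup\{j:i\in E_j\}$. All later blocks have state $[K]$. Then $\mu(2n)\ge n-r$.

Since $n\ge2\ln K\ge\lambda$, the integer $k=\lfloor\theta\rfloor+1$ is positive. For a sufficiently large absolute constant $C$,

$$\mu(2n)-k\ge\lambda-C_2\sqrt\lambda-r-1\ge\lambda-C\sqrt\lambda.$$

Suppose that a secure genie-aided code with $R_s=k$ decodes by some block $t\ge2n$. Let $V$ consist of the inputs up to block $t$ other than $X(n+1),\dots,X(2n)$. Every relay $j<K$ hears $V$, so $V$ is independent of $W$.

Fix a value $v$ of positive probability. Let $P_w$ be the law of $(X(n+1),\dots,X(2n))$ given $W=w$ and $V=v$. Decodability makes the supports of these laws disjoint. Secrecy from relay $j$ makes their marginals on $E_j$ equal. Then (9) gives $k\le\theta$, a contradiction.

Every $\tau$-delayed code is also a genie-aided code, and on this sequence $\nu_\tau(d_{k+\Delta})$ is finite for every $\Delta\le\lambda-C\sqrt\lambda$. This gives the bound on $\Delta^*$. For $\lambda<C^2$, that bound is trivial. ∎

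## VI. Conclusion

With at most $2^N$ coalitions, the optimal delay of perfectly secret transmission is given by (1) for every feedback delay and every state sequence. In particular, the one-block-delayed upper bound of [1] is the exact optimum. For arbitrary parameters, a single code meets the deadline $\nu_\tau(d_{k+\Delta})$ on all sequences. For fixed $N$ and non-colluding relays, its margin $\Delta$ has the optimal order of growth. The exact optimal delay on a given sequence remains open when $L>2^N$, as does the exact value of $\Delta^*$ in general.
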